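# Multiple combined gamma kernel estimators can converge faster than both pure versions: exact saturation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple combined gamma kernel on $[0,\infty)^d$ uses Chen's modified kernel in $\ell$ coordinates and his standard kernel in the others. For every $d$ and $\ell$, we determine the fastest rate of mean integrated squared error that the resulting estimator can reach at any density. No smoothness is assumed. With $m=\min(\ell,d-\ell-1)$, this rate is $n^{-4/(d+4)}$ if $m\le0$, $n^{-6/(d+6)}(\log n)^{2d/(d+6)}$ if $m=1$, and $n^{-6/(d+6)}$ if $m\ge2$. Thus neither pure estimator ever beats the classical rate of nonnegative kernels, whereas combined estimators do so from dimension three on. Moreover, the pure standard estimator is strictly worse than the pure modified one whenever it reaches the classical rate. For $d\ge2$, each of the other $2^d-1$ estimators can beat all its competitors by an arbitrary factor while the univariate margins stay fixed, so the kernel cannot be chosen from the margins.

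## 1. Introduction

Gamma kernels were introduced by Chen [5] in a standard and a modified version. For smooth univariate densities he found that the modified one has the smaller asymptotic mean integrated squared error (MISE); see also Igarashi and Kakizawa [10] for other shifts of the shape parameter. Malec and Schienle [11] showed that the ranking near the origin depends on the shape of the density, and Bouezmarni and Rombouts [2] studied product kernels. Somé et al. [14] then proposed to mix the two versions in one product, choosing each factor from the shape of the corresponding margin. Their simulations show this kernel as a compromise which is sometimes the best. Can such a product achieve something that neither pure product can?

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent with common density $f$ on $\mathbb T=[0,\infty)^d$. Write $\gamma_a(v)=v^{a-1}e^{-v}/\Gamma(a)$. The standard ($s=1$) and modified ($s=0$) gamma kernels are
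$$
K^s_{x,h}(u)=\frac1h\,\gamma_{\rho_s(x/h)}\Big(\frac uh\Big),\qquad \rho_1(t)=t+1,\qquad \rho_0(t)=t+(1-t/2)_+^2 .\tag{1}
$$
Let $J\subset[d]=\{1,\dots,d\}$ be the set of modified coordinates. Put $\ell=|J|$ and $k=d-\ell$, and set $s_j=0$ for $j\in J$ and $s_j=1$ otherwise. The combined estimator and its best MISE are
$$
\widehat f_{J,h}(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dK^{s_j}_{x_j,h_j}(X_{ij}),\qquad
R_n(J,f)=\inf_{h\in(0,\infty)^d}\mathbb E\|\widehat f_{J,h}-f\|^2,\tag{2}
$$
where $\|\cdot\|$ is the norm of $L^2(\mathbb T)$. The pure standard and pure modified estimators correspond to $J=\emptyset$ and $J=[d]$.

The known expansions give the rate $n^{-4/(d+4)}$ under smoothness assumptions. For ordinary nonnegative kernels, no density escapes the usual rate; see Devroye and Penrod [6] for the $L^1$ error on the line. Ouimet [12] recently proved that the univariate standard gamma estimator is not minimax beyond smoothness two. Faster rates are normally obtained by altering the estimator, through a multiplicative correction [7, 16] or a correct parametric start [8].

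Our main result, Theorem 1, gives the fastest rate of the unaltered estimator (2) for every $J$. This rate can be polynomially faster than $n^{-4/(d+4)}$, but only if the two kernels are mixed.

The proof draws on three classical ideas. Passing to a weak limit in the bias is the usual first step of saturation theory [3]. The two bias operators generate squared Bessel processes of dimensions four and zero, which are related by a Doob transform; see [13, Chapter XI] for these processes. Our extremal densities solve an extension problem in the manner of Caffarelli and Silvestre [4], by a semigroup formula of the type used by Stinga and Torrea [15].

Section 2 gives the first-order risk, and Section 3 states the main theorem. Section 4 compares the $2^d$ kernels, Section 5 treats two examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Integrated risk of multiple combined gamma kernel estimators

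Write $\Omega=(0,\infty)^d$, $S=x_1+\dots+x_d$, $x_P=\prod_{j\in P}x_j$ and $\bar h=\max_jh_j$. The bias is governed by the operators
$$
L_j=\tfrac12x_j\partial_j^2+s_j\partial_j,\qquad L_{J,c}=\sum_{j=1}^dc_jL_j,\qquad c\in[0,\infty)^d,
$$
where derivatives are taken in the sense of distributions on $\Omega$.

Let $\mathcal W$ be the Banach space of those $f\in L^2$ for which
$$
|f|_{\mathcal W}=\sum_j\big(\|\partial_jf\|+\|x_j\partial_j^2f\|\big)<\infty .
$$
Put
$$
V(f)=\int f(x)\prod_j(4\pi x_j)^{-1/2}dx,\qquad Q_J(f)=\inf_{c_1\cdots c_d=1}\|L_{J,c}f\|^2 .
$$
We denote by $\mathcal F$ the set of densities $f\in\mathcal W$ with $V(f)<\infty$. The familiar expansion of [2, 5] holds on this whole class.

**Proposition 1.** *For $f\in\mathcal F$ and $J\subset[d]$,*
$$
\lim_{n\to\infty}n^{4/(d+4)}R_n(J,f)=C_d\,V(f)^{4/(d+4)}Q_J(f)^{d/(d+4)},\qquad C_d=\frac{d+4}d\Big(\frac d4\Big)^{4/(d+4)}.\tag{3}
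$$

When $Q_J(f)>0$, the sample size needed for a given small error is therefore proportional to $Q_J(f)^{d/4}$.

## 3. Best attainable rates for multiple combined gamma kernel estimators

Let $\mathcal S$ denote the functions that are smooth on a closed orthant and rapidly decreasing together with all their derivatives. Put $m=\min(\ell,k-1)$ and
$$
r_n=\begin{cases}n^{-4/(d+4)},& m\le0,\\[2pt] n^{-6/(d+6)}(\log n)^{2d/(d+6)},& m=1,\\[2pt] n^{-6/(d+6)},& m\ge2.\end{cases}
$$

**Theorem 1.** *Let $d\ge1$ and $J\subset[d]$.*

*(i) Every density $f$ on $\mathbb T$ satisfies $\liminf_n R_n(J,f)/r_n>0$.*

*(ii) Suppose that $m\ge1$, and let $P\subset J$ have $\min(m,2)$ elements. Let $g\ge0$ be any nonzero function of $(x_j)_{j\notin P}$ with $g/x_{J\setminus P}\in\mathcal S$. Then there is a bounded continuous density $f\in\mathcal F$, proportional to $g$ on the face $\{x_j=0,\ j\in P\}$, such that*
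$$
R_n(J,f)\asymp r_n\qquad\text{and}\qquad R_n(J',f)\asymp n^{-4/(d+4)}\quad\text{for every }J'\ne J .
$$
*The rate $r_n$ is reached with equal bandwidths.*

For $m\le0$, Proposition 1 shows that every $f\in\mathcal F$ attains $r_n$. Hence $r_n$ is the exact best rate in all cases, and the classical rate can be beaten if and only if $1\le\ell\le d-2$.

The reason for this range is as follows. A faster rate requires a density with $L_{J,c}f=0$ for some $c\ne0$. One modified coordinate is needed to allow nonconstant boundary values, and two standard coordinates are needed to make the solution integrable. What then remains of the bias comes mainly from the layers $x_j<2h_j$, $j\in J$.

## 4. Comparison studies

### 4.1. The two pure kernels

The next result extends Chen's comparison to every dimension and identifies the class on which it applies.

**Theorem 2.** *Let $f$ be any density on $\mathbb T$. If $f\notin\mathcal F$, then $n^{4/(d+4)}R_n(\emptyset,f)\to\infty$. If $f\in\mathcal F$, then*
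$$
Q_\emptyset(f)\ge Q_{[d]}(f)+\frac d2\prod_{j=1}^d\|\partial_jf\|^{2/d},
\qquad\text{so that}\qquad\lim_n\frac{R_n([d],f)}{R_n(\emptyset,f)}<1 .
$$

### 4.2. Prescribed margins

No other kernel can be discarded, even if all the margins are known.

**Theorem 3.** *Let $d\ge2$, and let $f_0\in\mathcal F$ be bounded away from zero near the origin. For every nonempty $J$ and every $\varepsilon>0$, there is $f\in\mathcal F$ with the same univariate margins as $f_0$ such that $\|f-f_0\|_1+\|f-f_0\|\le\varepsilon$ and*
$$
\lim_n\frac{R_n(J,f)}{R_n(J',f)}\le\varepsilon\qquad\text{for every }J'\ne J .
$$

Consequently, no rule that chooses $J$ from the univariate margins is within a bounded factor of the best choice.

### 4.3. Selection from the joint data

The gains above do not require knowledge of $f$. The usual hold-out method suffices; compare Wegkamp [17].

Set aside $n_2=\lceil n/\log n\rceil$ observations. From the others, compute the candidates $\min(\widehat f_{J,h},\log n)$ for all $J$ and all $h_j\in\{e^{-i/n}:0\le i\le n^2\}$. Let $\widetilde f_n$ be the candidate $g$ that minimizes $\|g\|^2-2n_2^{-1}\sum g(\mathbf X_i)$, where the sum runs over the observations set aside.

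**Proposition 2.** *For bounded $f\in\mathcal F$, the quantity $\limsup_n n^{4/(d+4)}\mathbb E\|\widetilde f_n-f\|^2$ is at most the minimum over $J$ of the limit (3). For the densities constructed in Theorem 1(ii), $\mathbb E\|\widetilde f_n-f\|^2=O(r_n)$.*

## 5. Illustrative examples

The first example is a trivariate gamma scale mixture. Let $\Lambda$ have density $(1+t)^{-2}$ on $(0,\infty)$, let $Z_1$ have density $\gamma_2$, and let $Z_2,Z_3$ be standard exponential, all independent. The vector $\big(\Lambda Z_1,(1+\Lambda)Z_2,(1+\Lambda)Z_3\big)$ has density
$$
f(x)=\int_0^\infty\frac{x_1}{t^2(1+t)^4}\exp\Big(-\frac{x_1}t-\frac{x_2+x_3}{1+t}\Big)dt .
$$
This is the density constructed in Theorem 1(ii) for $J=\{1\}$ and $g=e^{-x_2-x_3}$. With the modified kernel in the first coordinate only, the best MISE is of order $(\log n/n)^{2/3}$. For each of the seven other kernels it is of order $n^{-4/7}$.

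The second example concerns independent margins. It shows that convex margins call for mixing the two kernels, even when all the margins are identical.

**Proposition 3.** *Let $f(x)=\prod_jg(x_j)$, where $g$ is a univariate density in $\mathcal F$.*

*(i) If $g(0)^2\le2\int xg'^2$, then $J=[d]$ is the unique minimizer of $Q_J(f)$ for every $d$.*

*(ii) Otherwise, let $k$ be an integer nearest to $d\{1/2-\int xg'^2/g(0)^2\}$. Any $J$ with $k$ standard coordinates satisfies*
$$
Q_J(f)\le\frac{C_g}{d}\min\{Q_\emptyset(f),Q_{[d]}(f)\},
$$
*where $C_g$ does not depend on $d$. Every convex $g\in\mathcal F$ falls under this case.*

For exponential margins, formula (13) below shows that $\|L_{J,c}f\|^2$ is proportional to
$$
\Big(\sum_{j\in J}c_j-3\sum_{j\notin J}c_j\Big)^2+\sum_jc_j^2 .
$$
Its minimum under $\prod_jc_j=1$ is $d^2+d$ for the pure modified kernel and $9d^2+d$ for the pure standard one. The best combined kernel gives $4\sqrt5-6$ when $d=2$, and gives $d$ when $4$ divides $d$. Table 1 converts these values into sample sizes.

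**Table 1.** Limiting sample sizes for equal MISE with independent exponential margins, relative to the best combined kernel.

| $d$ | Best number $k$ of standard factors | Pure modified | Pure standard |
|---|---|---|---|
| 2 | 1 | 1.43 | 3.59 |
| 4 | 1 | 5 | 37 |
| 8 | 2 | 81 | 5329 |

The case $d=2$ is Scenario E of [14], where the simulations favour the standard kernel. They use variable bandwidths and reduce the boundary region of the modified kernel to a width of order $10^{-8}$, so they concern a different estimator from (2).

## 6. Concluding remarks

Combined gamma kernels can reach rates that are impossible for both pure versions. The densities at which this happens are special, since they solve an elliptic equation, although their boundary values can be prescribed freely. The gains in Theorem 3 and Proposition 3 need no such equation.

Our results concern fixed bandwidths and individual densities, and they are not minimax statements over smoothness classes. Theorem 1(i) includes densities with poles. Theorem 2, however, does not rank the pure kernels outside $\mathcal F$, for instance at a univariate power pole.

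## Appendix: Proofs of propositions and theorems

Let $T_j$ be the integral operator with kernel $K^{s_j}_{x_j,h_j}$, acting on the $j$th variable. Put $T_h=T_1\cdots T_d$, so that $\mathbb E\widehat f_{J,h}=T_hf$, and put $E_h=T_h-\mathrm{Id}-L_{J,h}$. The signs $\lesssim$ and $\gtrsim$ hide positive constants, and $\mathbf 1=(1,\dots,1)$.

Translation by $\varepsilon\mathbf 1$, smooth truncation and mollification show that $C_c^\infty(\mathbb T)$ is dense in $\mathcal W$. These operations preserve nonnegativity.

For $y=(y_1,\dots,y_d)\in(\mathbb R^4)^d$, put $g^\sharp(y)=g(|y_1|^2,\dots,|y_d|^2)$. In one variable, with $L^{(s)}=\frac12x\partial^2+s\partial$, we have
$$
(L^{(1)}g)^\sharp=\tfrac18\Delta g^\sharp,\qquad L^{(0)}(xg)=xL^{(1)}g,\qquad\int g\,dx=\int\frac{g^\sharp(y)}{\pi^2|y|^2}\,dy .\tag{4}
$$
The map $\sharp$ identifies $\mathcal S$ topologically with the Schwartz functions that are radial in each $y_j$. Indeed, $(2r)^{-1}\partial_r$ acts continuously on even Schwartz functions of $r$. We write $\Sigma_j=\{y_j=0\}$ and $\Sigma=\bigcup_j\Sigma_j$.

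### A.1. Variance and bias

**Lemma 1.** *The operators $T_j$ are bounded on $L^2$, uniformly in $h_j$. If a density $f$ is not in $L^2$, its MISE is infinite. If $f\in L^2$, then*
$$
n\prod_jh_j^{1/2}\int\operatorname{var}\widehat f_{J,h}(x)\,dx\longrightarrow V(f)\in(0,\infty]\qquad(\bar h\to0).
$$

**Proof.** Since $\gamma_{a+r}=\gamma_a*\gamma_r$ and $\sum_{r\ge1}\gamma_r=1$, we have $\sum_{r\ge1}\gamma_{a+r}\le1$ for $a>0$. Thus $\gamma_a\le1$ for $a\ge1$, and $\int_1^\infty\gamma_a(v)\,da\le1$. It follows that $K^s_{x,h}\le1/h$ and $\int K^s_{x,h}(u)\,dx\le3$. Schur's test gives the first claim. Also $T_hf$ is bounded and integrable, hence in $L^2$, which gives the second.

Next, $\int K^s_{x,h}(u)^2dx=h^{-1}\kappa_s(u/h)$, where $\kappa_s(v)=\int_0^\infty\gamma_{\rho_s(t)}(v)^2dt\le3$. Stirling's formula and Laplace's method give $\kappa_s(v)\sim(4\pi v)^{-1/2}$ as $v\to\infty$. In particular $v^{1/2}\kappa_s(v)$ is bounded. Now
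$$
n\int\operatorname{var}\widehat f_{J,h}=\int f(u)\prod_jh_j^{-1}\kappa_{s_j}(u_j/h_j)\,du-\|T_hf\|^2 .
$$
Use dominated convergence if $V(f)<\infty$, and Fatou's lemma otherwise. $\blacksquare$

**Lemma 2.**

*(a) $\|E_h\Phi\|\lesssim\bar h^{3/2}$ for $\bar h\le1$, uniformly over $\Phi$ in bounded subsets of $\mathcal S$.*

*(b) $\|E_hf\|=o(\bar h)$ for $f\in\mathcal W$.*

*(c) $\|T_h^*\varphi-\varphi-L_{J,h}^*\varphi\|=O(\bar h^2)$ for $\varphi\in C_c^\infty(\Omega)$.*

**Proof.** We have
$$
E_h=\sum_jT_1\cdots T_{j-1}(T_j-\mathrm{Id}-h_jL_j)+\sum_jh_j(T_1\cdots T_{j-1}-\mathrm{Id})L_j,
$$
and the same identity holds with each operator replaced by its adjoint. It therefore suffices to work in one variable, with the others as parameters.

Let $Z$ have density $K^s_{x,h}$, and put $\delta(t)=\rho_s(t)-t\in[0,1]$. The gamma cumulants give
$$
\mathbb E(Z-x)=h\delta(x/h),\qquad\mathbb E(Z-x)^2=hx+O(h^2),
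$$
$$
|\mathbb E(Z-x)^3|\lesssim h^2(x+h),\qquad\mathbb E(Z-x)^{2r}\lesssim(hx+h^2)^r .
$$

(a) Taylor's formula with a fourth-order remainder yields
$$
E_h\Phi(x)=h\{\delta(x/h)-s\}\Phi'(x)+O\{h^2/(1+x)\}.
$$
To bound the remainder when $x\ge1$, we used the decay of $\Phi^{(4)}$ on $\{Z\ge x/2\}$ and the tenth moment on $\{Z<x/2\}$. The first term is $O(h)$ and vanishes for $x\ge2h$. This proves (a).

(b) By (a) and density, it suffices to prove $\|T_hg-g\|\lesssim h|g|_{\mathcal W}$. By scaling we may take $h=1$. For $x\le2$,
$$
|\mathbb Eg(Z)-g(x)|\le\mathbb E|Z-x|^{1/2}\,\|g'\|\lesssim\|g'\| .
$$
For $x>2$,
$$
\mathbb Eg(Z)-g(x)=sg'(x)+\int M(x,u)\,ug''(u)\,du,
$$
where $uM(x,u)$ equals $\mathbb E(Z-u)_+$ for $u>x$ and $\mathbb E(u-Z)_+$ for $u<x$. The sixth moment gives
$$
M(x,u)\le\mathbb P(Z<x/2)\lesssim x^{-3}\quad(u\le x/2),\qquad
M(x,u)\lesssim\frac{\sqrt x}u\Big(1+\frac{|x-u|}{\sqrt x}\Big)^{-5}\quad(u>x/2).
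$$
Hence $\int M\,du$ and $\int_2^\infty M\,dx$ are bounded, and Schur's test applies.

(c) Let $\varphi$ be supported in $[a,b]\subset(0,\infty)$. For $x\in[a,b]$ and small $h$, Stirling's formula gives
$$
K^s_{x,h}(u)=\frac{(x/u)^{1-s}}{\sqrt{2\pi xh}}\,e^{-\phi(x,u)/h}\Big(1-\frac h{12x}+O(h^2)\Big),\qquad\phi(x,u)=x\log\frac xu-x+u .
$$
Outside $[a/2,2b]$ we have $\phi\gtrsim u+|\log u|$, so $T_h^*\varphi$ is exponentially small there in $L^2$. For $u\in[a/2,2b]$, the phase has a unique nondegenerate minimum at $x=u$. Laplace's expansion gives $T_h^*\varphi=\varphi+h\varphi_1+O(h^2)$ uniformly. Pairing with test functions and using (a) identifies $\varphi_1$ as $L^{(s)*}\varphi$. $\blacksquare$

**Lemma 3.** *If $f\in L^2$ is a density and $\|T_hf-f\|\to0$ along a sequence, then $\bar h\to0$ along it.*

**Proof.** The map $h_j\mapsto T_j$ is strongly continuous on $(0,\infty)$, because changing $h_j$ conjugates $T_j$ by a unitary dilation. Its strong limit at $0$ is $\mathrm{Id}$, by Lemma 2(a). Its strong limit at $\infty$ is $0$, because $\|T_hg\|\le(3/h)^{1/2}\|g\|_1$ in one variable. Any limit point $h^*\in[0,\infty]^d$ is therefore finite and satisfies $T_{h^*}f=f$.

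Suppose that $h^*\ne0$, and integrate out the variables with $h_j^*=0$. We obtain a density $g$ with $g=Tg$, where $T$ has a strictly positive probability kernel. The function $Tg$ is continuous on the closed orthant and vanishes at infinity, so it attains its maximum. The identity $T(Tg)=Tg$ at that point forces $Tg$ to be constant, a contradiction. $\blacksquare$

**Proof of Proposition 1.** By Lemmas 1 and 2(b), as $\bar h\to0$,
$$
\mathbb E\|\widehat f_{J,h}-f\|^2=\|L_{J,h}f\|^2+o(\bar h^2)+\frac{V(f)+o(1)}{n\prod_jh_j^{1/2}}.\tag{5}
$$
Taking $h=n^{-2/(d+4)}c$ and optimizing over $c\in(0,\infty)^d$ gives the upper bound in (3). This settles the case $Q_J(f)=0$.

Suppose that $Q_J(f)>0$. Then $L_{J,c}f\ne0$ for every nonzero $c\ge0$. Otherwise, replace the $z<d$ zero entries of $c$ by $\varepsilon$ and normalize, to get $Q_J(f)\lesssim\varepsilon^{2-2z/d}\to0$. By compactness, $\|L_{J,h}f\|\gtrsim\bar h$, so the term $o(\bar h^2)$ in (5) is negligible. Nearly optimal bandwidths tend to zero by Lemma 3. The lower bound then follows from $\|L_{J,h}f\|^2\ge Q_J(f)\prod_jh_j^{2/d}$. $\blacksquare$

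### A.2. The lower bound in Theorem 1

The next lemma is written for the first coordinate, but applies to any modified one. Put $x'=(x_2,\dots,x_d)$ and $L'=\sum_{j>1}c_jL_j$.

**Lemma 4.** *Let $d\ge2$, $1\in J$, $c\ge0$ and $c_1>0$. Suppose that $f\in L^2$ and $L_{J,c}f=0$. There are distributions $\tau,A,B$ on $(0,\infty)^{d-1}$, with $c_1A=-2L'\tau$, such that for every test function $\varphi$,*
$$
F_\varphi(t):=\int f(t,x')\varphi(x')\,dx'=\tau(\varphi)+A(\varphi)\,t\log t+B(\varphi)\,t+O(t^{3/2}),\qquad t>0.\tag{6}
$$
*If $\bar h\to0$ and $h/\bar h\to c$, then eventually*
$$
\|T_hf-f\|\gtrsim\begin{cases}\bar h^{3/2}|\log\bar h|,&A\ne0,\\ \bar h^{3/2},&A=0,\ B\ne0.\end{cases}
$$

**Proof.** We have $\|F_\varphi\|\le\|f\|\|\varphi\|$ and $c_1tF_\varphi''=-2F_{L'^*\varphi}$. By Cauchy–Schwarz, $F_\varphi'=O(t^{-1/2})$ near zero, so $F_\varphi=\tau(\varphi)+O(t^{1/2})$. Applying this to $L'^*\varphi$ gives $F_\varphi''=A(\varphi)/t+O(t^{-1/2})$. Two integrations give (6) on $(0,1]$. It also holds on $[1,\infty)$, where $F_\varphi''$ is integrable. The coefficients are bounded by multiples of $\sum_{r\le2}\|(L'^*)^r\varphi\|$, so they are distributions.

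Lemma 2(c), applied in the variables $x'$, gives
$$
\int(T_hf-f)\varphi\,dx'=T_1F_\varphi-F_\varphi+\sum_{j>1}h_jT_1F_{L_j^*\varphi}+O_{L^2}(\bar h^2).
$$
Put $x_1=h_1t$ with $0<t\le2$. By (6), the sum over $j>1$ equals $-h_1A(\varphi)/2+o(\bar h)$. The main terms together equal
$$
h_1\Big[\{A(\varphi)\log h_1+B(\varphi)\}(1-t/2)^2+A(\varphi)\zeta(t)+o(1)\Big],
$$
uniformly in $t$. Here $\zeta(t)=\int v\log v\,\gamma_{\rho_0(t)}(v)\,dv-t\log t-\frac12$ is bounded. Take the $L^2$ norm over $0<x_1<2h_1$, and note that the left side has norm at most $\|T_hf-f\|\|\varphi\|$. $\blacksquare$

We use two classical facts.

* A nonnegative function harmonic outside a closed polar subset of $\mathbb R^N$, $N\ge3$, equals $b+\int|y-z|^{2-N}\mu(dz)$, where $b\ge0$ and $\mu$ is a positive measure carried by that subset [1, Chapters 4 and 5]. Finite unions of subspaces of codimension four are polar.
* Distributional solutions of homogeneous linear elliptic equations with analytic coefficients are analytic [9, Section 7.5].

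**Lemma 5.** *Let all $c_j>0$, and let $f\ge0$ be a nonzero element of $L^1\cap L^2$ with $L_{J,c}f=0$. Then:*

*(a) $\ell\ge1$ and $k\ge2$;*

*(b) on each face $\{x_j=0\}$, $j\in J$, the pair $(A,B)$ is nonzero;*

*(c) if $A=0$ on all these faces, then $\ell\ge2$ and $k\ge3$.*

**Proof.** Rescaling the coordinates, we may take $c=\mathbf 1$. Put $N=4d$. By (4), the function $H=(f/x_J)^\sharp$ is harmonic outside $\Sigma$. Its constant term $b$ vanishes because $f$ is integrable. Thus
$$
H(y)=\int|y-z|^{2-N}\mu(dz)\tag{7}
$$
for a nonzero measure $\mu$ on $\Sigma$.

(a) Suppose that $\mu$ charges $\bigcap_{j\in P}\Sigma_j$ for some nonempty $P$. Integrate $f$ over a large bounded cube in the variables outside $P$. The result is square integrable in the remaining variables.

By (4), the weights relating this integral to the integral of $H$ in $(y_j)_{j\notin P}$ are bounded below on the cube. Put $r^2=\sum_{j\in P}x_j\le1$. In (7), keep only $z$ in a bounded part of $\bigcap_{j\in P}\Sigma_j$ of positive mass, and integrate $(y_j)_{j\notin P}$ over the ball of radius $r$ about $(z_j)_{j\notin P}$. This bounds the integral of $f$ below by a multiple of
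$$
x_{J\cap P}\,r^{2-N}r^{N-4|P|}=x_{J\cap P}\Big(\sum_{j\in P}x_j\Big)^{1-2|P|}.
$$
Square integrability near zero requires $2|J\cap P|+2>3|P|$. Hence $P=\{j\}$ with $j\in J$.

Therefore $\ell\ge1$, and $\mu$ is carried by the sets $\Sigma_j^\circ=\Sigma_j\setminus\bigcup_{i\ne j}\Sigma_i$ with $j\in J$. Moreover, (7) gives $f\gtrsim x_JS^{1-2d}$ for large $S$. Integrability requires $\ell+1-2d<-d$, that is, $k\ge2$.

(b) Suppose that $1\in J$ and $A=B=0$ on the first face. Then $L'\tau=0$, so $\tau$ is smooth. Put
$$
v(y_1,x')=\frac{f(|y_1|^2,x')-\tau(x')}{|y_1|^2}.
$$
This function is locally integrable on $\mathbb R^4\times(0,\infty)^{d-1}$. By (4), it solves $(\frac18\Delta_{y_1}+L')v=0$ for $y_1\ne0$.

By (6), $\int v\varphi\,dx'=O(|y_1|)$ for each test function $\varphi$, and the same holds with $L'^*\varphi$ in place of $\varphi$. A point of $\mathbb R^4$ is removable for bounded functions with bounded Laplacian. The equation therefore holds across $y_1=0$, and $v$ is analytic.

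Being radial in $y_1$, it has an expansion $\sum_ra_r(x')|y_1|^{2r}$ with
$$
a_0=0,\qquad(r+1)(r+2)a_{r+1}=-2L'a_r .
$$
So $v=0$, and $f$ does not depend on $x_1$. This is impossible for a nonzero integrable function.

(c) We may assume that $1\in J$ and $\mu(\Sigma_1^\circ)>0$. Since $A=0$, the trace $\tau$ is smooth and nonnegative, and $H_0=(\tau/x_{J\setminus\{1\}})^\sharp$ is harmonic on $\Sigma_1^\circ\subset\mathbb R^{N-4}$.

We first identify $\mu$ on $\Sigma_1^\circ$. For a test function $\Phi$ on this set, (6) gives
$$
\int|y_1|^2H(y_1,y')\Phi(y')\,dy'\longrightarrow\int H_0\Phi\,dy'\qquad(y_1\to0).
$$
By (7), the same integral tends to a fixed positive multiple of $\int_{\Sigma_1^\circ}\Phi\,d\mu$. Indeed, $|y_1|^2(|y_1|^2+|y'|^2)^{1-N/2}$ is a multiple of an approximate identity in $y'$, and the part of $\mu$ away from $\{0\}\times\operatorname{supp}\Phi$ has bounded potential there. Thus $\mu$ has a density proportional to $H_0$ on $\Sigma_1^\circ$. In particular, $H_0\ne0$.

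As $d\ge3$ by (a), we may write $H_0=b'+\int|y'-z'|^{6-N}\nu(dz')$, with $\nu$ carried by $\bigcup_{i>1}\{y_i=0\}$. In (7), keep only the part of $\Sigma_1^\circ$ within distance $|y_1|$ of $(0,y')$. This yields
$$
f(x)\gtrsim x_{J\setminus\{1\}}\Big\{b'+\int|y-(0,z')|^{6-N}\nu(dz')\Big\}.\tag{8}
$$
Integrability forces $b'=0$, so $\nu\ne0$. Then $f\gtrsim x_{J\setminus\{1\}}S^{3-2d}$ for large $S$, which forces $k\ge3$.

Finally, suppose that $\nu$ charges $\{y_i=0\}$ for some $i\notin J$. Integrating (8) over the variables other than $x_1$ and $x_i$, as in (a), gives a lower bound of order $(x_1+x_i)^{-1}$. This is not square integrable near zero. So $\nu$ charges $\{y_i=0\}$ for some $i\in J\setminus\{1\}$, and $\ell\ge2$. $\blacksquare$

**Proof of Theorem 1(i).** By Lemma 1 we may assume $f\in L^2$. Let $\omega(t)$ be $t^2$, $t^3\log^2t$ or $t^3$ according as $m\le0$, $m=1$ or $m\ge2$. We claim that
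$$
\liminf_{\bar h\to0}\frac{\|T_hf-f\|^2}{\omega(\bar h)}>0.\tag{9}
$$

Otherwise, take a sequence along which the ratio tends to zero and $h/\bar h\to c\ne0$. Then $\|T_hf-f\|=o(\bar h)$, and Lemma 2(c) gives $L_{J,c}f=0$.

Let $I=\{j:c_j>0\}$. Integrate $f$ against a nonnegative test function $\varphi_0$ of the variables outside $I$, chosen so that the result $f_I$ is nonzero. Lemma 5 applies to $f_I$ and gives
$$
1\le\min(|I\cap J|,\ |I\setminus J|-1)\le m .
$$
This is a contradiction if $m\le0$. If $m\ge2$, Lemma 5(b) gives a modified face on which $(A,B)\ne0$ for $f_I$. If $m=1$, Lemma 5(c) gives one on which $A\ne0$. The same then holds for $f$, by using test functions $\varphi\otimes\varphi_0$. Lemma 4 contradicts the choice of the sequence, and (9) follows.

By Lemma 3, the bias is bounded below when $\bar h$ is bounded below. For small $\bar h$, (9) and Lemma 1 bound the MISE below by a multiple of $\omega(\bar h)+n^{-1}\bar h^{-d/2}$. The minimum of this expression is of order $r_n$. $\blacksquare$

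### A.3. The extremal densities

Let $P\subset J$ have $p\in\{1,2\}$ elements, with $p<d$, and let $g$ be as in Theorem 1(ii). For now we make no assumption on $k$. Write $U=\sum_{j\in P}x_j$, $x'=(x_j)_{j\notin P}$ and $L'=\sum_{j\notin P}L_j$.

Define $\theta_t(x')\ge0$ by the heat flow on $\mathbb R^{4(d-p)}$:
$$
(\theta_t/x_{J\setminus P})^\sharp=e^{t\Delta/4}G,\qquad G=(g/x_{J\setminus P})^\sharp .
$$
By (4), $\partial_t\theta_t=2L'\theta_t$. Put $b=d-p+k$ and write
$$
\theta_t(x')=(1+t)^{-b}\,\Theta_t\big(x'/(1+t)\big).\tag{10}
$$
The Fourier transform of $(\Theta_t/x_{J\setminus P})^\sharp$ is $\widehat G(\xi/\sqrt{1+t})\exp\{-t|\xi|^2/(4+4t)\}$. Hence $(\Theta_t)_{t\ge0}$ is bounded in $\mathcal S$. As $t\to\infty$, it converges to a positive multiple of $x_{J\setminus P}e^{-(S-U)}$.

Let $q_t=Ut^{-2}e^{-U/t}=\partial_te^{-U/t}$, and note that $\partial_tq_t=U\partial_U^2q_t$. On $\Omega$, define
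$$
w_R=\int_0^Rq_t\theta_t\,dt=e^{-U/R}\theta_R+\int_0^R\Psi_t\,dt,\qquad\Psi_t=-e^{-U/t}\partial_t\theta_t,\qquad w=\lim_{R\to\infty}w_R .
$$
Since $|\Psi_t|\lesssim(1+t)^{-b-1}$, the function $w=\int_0^\infty\Psi_t\,dt$ is bounded and extends continuously to $\mathbb T$. It equals $g$ where $U=0$. Also $2L_{J,\mathbf 1}(q_t\theta_t)=\partial_t(q_t\theta_t)$, so
$$
2L_{J,\mathbf 1}w_R=q_R\theta_R,\qquad L_{J,\mathbf 1}w=0.\tag{11}
$$

By (10), $(1+t)^{b+1}\Psi_t$ is obtained from a bounded family in $\mathcal S$ by dilating the variables in $P$ by $t$ and the others by $1+t$. Therefore
$$
\|\Psi_t\|\lesssim\eta_t,\qquad|\Psi_t|_{\mathcal W}\lesssim\eta_t/t,\qquad\eta_t=t^{p/2}(1+t)^{-1-k-(d-p)/2}.\tag{12}
$$
In particular $w_R\in\mathcal W$ for finite $R$.

**Lemma 6.** *If $c\ge0$, $c\ne0$ and $L_{J',c}w=0$, then $J'=J$.*

**Proof.** Put $a=2(d-p)+1$. By (10) and the substitution $t=\lambda r$, the function $\lambda^bw(\lambda x)$ converges as $\lambda\to\infty$, boundedly on compact subsets of $\Omega$, to a positive multiple of
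$$
Ux_{J\setminus P}\int_0^\infty r^{-a-1}e^{-S/r}dr=\Gamma(a)\,W,\qquad W=Ux_{J\setminus P}S^{-a}.
$$
The equation is invariant under these dilations, so $L_{J',c}W=0$. With $s_j'=1_{\{j\notin J'\}}$, dividing by $W$ gives
$$
\sum_{P}\frac{c_js_j'}U+\sum_{J\setminus P}\frac{c_js_j'}{x_j}-\frac aS\Big(\sum_{j}c_js_j'+\sum_P\frac{c_jx_j}U+\sum_{J\setminus P}c_j\Big)+\frac{a(a+1)}2\,\frac{c\cdot x}{S^2}=0 .
$$
Letting $U\to0$, or $x_j\to0$ for $j\in J\setminus P$, shows that $c_js_j'=0$ for all $j\in J$. What remains is
$$
(d-p+1)\frac{c\cdot x}S=\sum_jc_js_j'+\sum_P\frac{c_jx_j}U+\sum_{J\setminus P}c_j .
$$
The right side does not depend on $x'$. Letting one coordinate of $x'$ tend to infinity shows that it is constant. Thus $c\cdot x/S$ is constant, so the $c_j$ are equal and positive. It follows that $J\subset J'$. The last display now reads $d-p+1=(d-|J'|)+1+(\ell-p)$, so $|J'|=\ell$. $\blacksquare$

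**Proof of Theorem 1(ii).** Here $p=\min(m,2)$, so $k>p$. By (10),
$$
\int w\lesssim\int_0^\infty t^{p-1}(1+t)^{-k}dt<\infty,\qquad V(w)\lesssim\int_0^\infty t^{p/2-1}(1+t)^{-k}dt<\infty .
$$
By (12), $w\in\mathcal W$. Hence $f=w/\int w$ belongs to $\mathcal F$. For $J'\ne J$, Lemma 6 and compactness give $\|L_{J',c}f\|\gtrsim\max_jc_j$. So $Q_{J'}(f)>0$, and Proposition 1 gives the rate for $J'$.

For $J$ itself, take all bandwidths equal to $h\le1/2$. By (11),
$$
T_hw-w=E_hw=\int_0^\infty E_h\Psi_t\,dt .
$$
For $t\le h$, (12) gives $\|E_h\Psi_t\|\lesssim\eta_th/t$. For $t>h$, undoing the dilations turns the bandwidths into $h/t$ and $h/(1+t)$, and Lemma 2(a) gives $\|E_h\Psi_t\|\lesssim\eta_t(h/t)^{3/2}$. Thus
$$
\|T_hw-w\|\lesssim h^{1+p/2}+h^{3/2}\Big(1+\int_h^1t^{(p-3)/2}dt\Big)\lesssim\omega(h)^{1/2}.
$$
By Lemma 1, the MISE is $O\{\omega(h)+n^{-1}h^{-d/2}\}$. This is $O(r_n)$ for $h=(n\log^2n)^{-2/(d+6)}$ if $m=1$, and for $h=n^{-2/(d+6)}$ if $m\ge2$. Part (i) gives the matching lower bound. $\blacksquare$

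### A.4. The comparison results

**Proof of Theorem 2.** Put $D_j=\frac12\partial_jx_j\partial_j$. Then $L_j=D_j+\frac12\partial_j$ for a standard coordinate and $L_j=D_j-\frac12\partial_j$ for a modified one. For $f\in C_c^\infty(\mathbb T)$ and $i\ne j$, integration by parts gives
$$
\langle D_jf,\partial_jf\rangle=\tfrac14\|\partial_jf\|^2,\qquad
\langle D_if,\partial_jf\rangle=\tfrac14\int_{x_j=0}x_i(\partial_if)^2,\qquad
\langle D_if,D_jf\rangle=\tfrac14\int x_ix_j(\partial_i\partial_jf)^2 .
$$
Expanding the squares and using density, we get for all $f\in\mathcal W$
$$
\|L_{\emptyset,c}f\|^2\ge\|L_{[d],c}f\|^2+\tfrac12\sum_jc_j^2\|\partial_jf\|^2,\qquad
\|L_{\emptyset,c}f\|^2\ge\sum_jc_j^2\big(\|D_jf\|^2+\tfrac14\|\partial_jf\|^2\big).
$$
The first inequality and the arithmetic–geometric mean inequality give the bound on $Q_\emptyset$. No $\partial_jf$ vanishes identically for a density, so Proposition 1 gives the strict comparison.

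It remains to show that $f\in\mathcal F$ whenever the MISE of the standard estimator is $O(n^{-4/(d+4)})$ along a subsequence. In that case $f\in L^2$, and Lemma 3 and (9) give $\bar h\lesssim n^{-2/(d+4)}$. Lemma 1 then gives $V(f)<\infty$ and $h_j\asymp n^{-2/(d+4)}$ for every $j$. Along a further subsequence, $h/\bar h\to c\in(0,\infty)^d$. The functions $(T_hf-f)/\bar h$ are bounded in $L^2$. By Lemma 2(c), $Lf\in L^2$, where $L=L_{\emptyset,c}$.

We now show that $f\in\mathcal W$. For $u\in\mathcal W$, integration by parts gives $\langle Lu,u\rangle\le0$. With the second inequality above, this yields
$$
\|(1-L)u\|\gtrsim\|u\|+|u|_{\mathcal W}.
$$
So $(1-L)\mathcal W$ is closed in $L^2$. It contains $\mathcal S$, because $1-L$ lifts to $1-\frac18\sum_jc_j\Delta_{y_j}$. Hence it is all of $L^2$.

Choose $f_1\in\mathcal W$ with $(1-L)f_1=(1-L)f$, and put $u=f-f_1$. By (4), $u^\sharp$ is tempered and locally square integrable. It solves the homogeneous lifted equation outside $\Sigma$.

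Take cutoffs $\prod_j\chi(|y_j|/\varepsilon)$, where $\chi=0$ near $0$ and $\chi=1$ beyond $1$. Their gradients and their Laplacians in each $y_j$ are bounded in $L^2_{\rm loc}$ and are supported in shrinking neighbourhoods of $\Sigma$. By Cauchy–Schwarz, the equation holds on all of $\mathbb R^{4d}$. The Fourier transform gives $u=0$, so $f=f_1\in\mathcal W$. $\blacksquare$

**Proof of Theorem 3.** Use the construction of Section A.3 with $p=1$. By (10) and (11), $\|L_{J,\mathbf 1}w_R\|\lesssim R^{-1/2}$. On the other hand,
$$
\liminf_{R\to\infty}\ \min_{J'\ne J}\ \min_{c\ge0,\ \max c_j=1}\|L_{J',c}w_R\|>0,
$$
since otherwise a distributional limit would contradict Lemma 6. Given $\delta>0$, multiplication by a constant and approximation in $\mathcal W$ therefore give a nonnegative $\beta\in C_c^\infty(\mathbb T)$ with
$$
\|L_{J,\mathbf 1}\beta\|\le\delta,\qquad\|L_{J',c}\beta\|\ge\max_jc_j\quad(J'\ne J,\ c\ge0).
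$$

Put $\beta_r(x)=\lambda r^{1-d/2}\beta(x/r)$. This multiplies all the norms just displayed by $\lambda$. For fixed $\lambda$, we have $\beta_r\to0$ in $L^1$ and $L^2$ as $r\to0$. The $j$th margin of $\beta_r$ is $\beta_{r,j}(x_j)=\lambda r^{d/2}\beta^{(j)}(x_j/r)$, where $\beta^{(j)}$ is the $j$th margin of $\beta$.

Let $\psi$ be a smooth univariate density with compact support close to zero, and put
$$
e_r=\sum_j\beta_{r,j}(x_j)\prod_{i\ne j}\psi(x_i)-(d-1)\|\beta_r\|_1\prod_i\psi(x_i).
$$
Then $e_r$ has the same margins as $\beta_r$. For small $r$ it is supported where $f_0$ is bounded below, and
$$
\|e_r\|_\infty=O(r^{d/2}),\qquad|e_r|_{\mathcal W}=O(r^{(d-1)/2}).
$$
So for small $r$, the function $f=f_0+\beta_r-e_r$ belongs to $\mathcal F$, has the margins of $f_0$, and is within $\varepsilon$ of it.

With $C_0=|f_0|_{\mathcal W}+1$, we have
$$
Q_J(f)^{1/2}\le\lambda\delta+C_0,\qquad Q_{J'}(f)^{1/2}\ge\lambda-C_0 .
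$$
Choose $\delta$ small, then $\lambda$ large, then $r$ small, and apply Proposition 1. $\blacksquare$

**Proof of Proposition 2.** Once $\log n\ge\|f\|_\infty$, truncation does not increase any loss. Condition on the training sample, and let $g_*$ be the candidate closest to $f$. Let $\nu_n$ be the centred empirical measure of the observations set aside. Then
$$
\|\widetilde f_n-f\|^2\le\|g_*-f\|^2+2\nu_n(\widetilde f_n-g_*).
$$
Each difference $g-g_*$ is bounded by $\log n$ and has variance at most $\|f\|_\infty\|g-g_*\|^2$. There are polynomially many candidates. By Bernstein's inequality, with probability at least $1-e^{-t}$, all of them satisfy
$$
\nu_n(g-g_*)\le\frac{\|g-g_*\|^2}{\log n}+\frac{C(t+\log n)\log n}{n_2}.
$$
Integrating in $t$ gives
$$
\mathbb E\|\widetilde f_n-f\|^2\le(1+o(1))\min_g\mathbb E\|g-f\|^2+O(n^{-1}\log^3n).
$$
The training size is $n(1-o(1))$. The grid approximates the bandwidths used for Proposition 1 and Theorem 1(ii) within a factor $1+o(1)$, and it keeps equal bandwidths equal. Both claims follow. $\blacksquare$

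**Proof of Proposition 3.** Put $a_s=\langle L^{(s)}g,g\rangle/\|g\|^2$ and $b_s=\|L^{(s)}g\|^2/\|g\|^2$. The product form of $f$ gives
$$
\frac{\|L_{J,c}f\|^2}{\|f\|^2}=\Big(\sum_jc_ja_{s_j}\Big)^2+\sum_jc_j^2\big(b_{s_j}-a_{s_j}^2\big).\tag{13}
$$
By integration by parts and Theorem 2,
$$
4\|g\|^2a_0=g(0)^2-2\!\int\! xg'^2,\qquad4\|g\|^2a_1=-g(0)^2-2\!\int\! xg'^2,\qquad0<b_0<b_1 .
$$
For $g=e^{-x}$ one has $a_0=1/4$, $a_1=-3/4$ and $b_s-a_s^2=1/16$, as used in Section 5.

(i) Here $a_1\le a_0\le0$. When $\prod_jc_j=1$, the arithmetic–geometric mean inequality bounds (13) below by
$$
d\Big(\prod_jb_{s_j}\Big)^{1/d}+d(d-1)a_0^2 .
$$
This bound is attained for $J=[d]$ and $c=\mathbf 1$, and it is strictly larger for every other $J$.

(ii) Here $0<a_0\le-a_1$. For both pure kernels, (13) is at least $d^2a_0^2$ when $\prod_jc_j=1$. The stated $k$ is nearest to $da_0/(a_0-a_1)$, so $|\ell a_0+ka_1|\le a_0-a_1$. At $c=\mathbf 1$, (13) is then at most $(a_0-a_1)^2+db_1$.

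Finally, let $g$ be convex. Then $v=-g'$ is nonnegative, nonincreasing, and continuous on $(0,\infty)$. Hence
$$
g(0)^2=2\int_0^\infty v(x)\int_0^xv(u)\,du\,dx\ge2\int_0^\infty xv(x)^2dx .
$$
Equality would make $v$ constant on the set where it is positive. This is impossible for a nonzero continuous integrable function. $\blacksquare$
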